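# Residual-triggered state estimation competes with every causal scheme for exponentially detectable Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much is lost when the sensor of a nonlinear system only compares its measurements with one simulated trajectory. We consider exponentially detectable systems with a Lipschitz output map, known inputs and random disturbances. At each event, the remote estimator receives the missing measurements and draws one trajectory from the conditional law. The next event occurs when the accumulated residual exceeds a random threshold.

Suppose that some causal scheme, however complex, has $N$ expected events and total mean-square error $D$. We prove that for $\varepsilon\in(0,1]$ the proposed scheme, suitably tuned, has at most $(2+\varepsilon)N$ expected events and error $O((D+V)/\varepsilon)$. Here $V$ is the expected energy of the disturbances and the initial error, and the hidden constant depends only on the detectability and Lipschitz constants. For bounded stationary disturbances with finite relative entropy rate, long-run versions of these bounds, with the disturbance bound in place of $V$, hold without knowledge of the law. A moving horizon safeguard then adds robust global exponential stability at an arbitrarily small long-run cost. Exact conditional sampling and shared randomness are assumed throughout.

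## I. INTRODUCTION

Event-triggered state estimation saves resources by contacting a remote estimator only when its prediction has become inadequate. For nonlinear systems, it is attractive to leave all demanding computations to the remote side and to give the sensor a simple test. It is not clear how much such a design gives away. A different scheme could run an optimal filter at the sensor, send arbitrary messages, and let the receiver draw conclusions from silence.

For linear systems, partial answers are known. Jointly optimal triggers and estimators have been found for scalar systems with symmetric unimodal noise [1], [2]. Cogill, Lall and Hespanha [3] gave a trigger whose cost is within a factor of six of the optimum, for a class of linear systems with measured state and a fixed predictor.

For general nonlinear systems, Krauss, Schiller, Lopez and Müller [4] introduced event-triggered moving horizon estimation (ET-MHE), building on [5]. Their event-triggering mechanism (ETM) accumulates the output residual of a single open-loop prediction. At an event, a batch of measurements is uploaded and a new prediction is returned. A later variant uploads only one measurement [6]. Both papers prove robust global exponential stability (RGES) and demonstrate the savings by simulation. The jointly optimal design for nonlinear systems has been approached by reinforcement learning [7]. We know of no published bound comparing a residual trigger for general nonlinear systems with the best possible scheme.

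This paper proves such a bound for the architecture of [4], with two main changes: the prediction is a random draw that includes simulated disturbances, and the threshold is random. The first three results below assume exponential detectability and a Lipschitz output map.

1. For every known disturbance law with finite second moments and every horizon, the scheme can be tuned to use at most $2+\varepsilon$ times the expected events of any given causal scheme. Its error is at most a constant times that scheme's error plus the noise energy (Theorem 1).
2. For bounded disturbances and initial errors, using a wrong law costs a relative entropy term (Theorem 3). One prior therefore serves, in the long run, all stationary disturbances with finite relative entropy rate (Corollary 1).
3. With a bounded prior, a moving horizon safeguard gives RGES for all disturbance sequences, bounded or not, and nearly preserves these bounds (Theorem 4).
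4. If the sensor may compute conditional means, the same construction is within a factor of four of the optimal cost for every system whose state has finite second moments (Theorem 2).

We also show that no scheme predicting with zero disturbances, as in [4] and [6], can have the guarantee of Theorem 1.

Several ingredients come from elsewhere. Acting on a posterior sample goes back to Thompson [8]. The factor two from an independent copy is familiar from nearest neighbor classification [9], and a related charging argument is used in Markov paging [10], [11]. Triggers with a Gaussian-shaped probability of silence were introduced in [12] to keep linear filtering problems Gaussian. We use them because the Gaussian kernel is positive definite. The prior in Corollary 1 is a standard construction of universal coding [13].

Section II states the problem and Section III describes the scheme. Sections IV and V analyze performance and stability, and Section VI gives examples.

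*Notation.* We write $\|x\|_P^2=x^\top Px$, and $\lambda_{\max}(P_2,P_1)$ for the largest generalized eigenvalue. The indicator of an event is $\mathbf 1\{\cdot\}$, and $\mathrm{KL}(\cdot\|\cdot)$ is relative entropy in nats. Empty sums are zero.

## II. Preliminaries and Problem Setup

The plant is

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t).\tag{1}$$

The state and the disturbance lie in closed sets $\mathbb X\subseteq\mathbb R^n$ and $\mathbb W\subseteq\mathbb R^q$ with $0\in\mathbb W$. The maps $f$ and $h$ are continuous, and $f$ takes values in $\mathbb X$. The input sequence is arbitrary but fixed, and both sides know $u_t$ at time $t$.

Detectability is expressed by incremental input/output-to-state stability (i-IOSS), as in [4].

**Assumption 1 (Exponential i-IOSS).** There are $P_1,P_2,Q\succ0$, $R\succeq0$ and $\eta\in[0,1)$ such that any two trajectories with a common input satisfy, for all $t\ge0$,

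$$\|x_t-\tilde x_t\|_{P_1}^2\le\eta^t\|x_0-\tilde x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|w_j-\tilde w_j\|_Q^2+\|y_j-\tilde y_j\|_R^2\big).\tag{2}$$

Requiring $Q\succ0$ is no restriction, since $Q$ can be enlarged.

**Assumption 2 (Lipschitz output).** There is $L>0$ such that, for all arguments,

$$\|h(x,u,w)-h(\tilde x,u,\tilde w)\|_R^2\le L\big(\|x-\tilde x\|_{P_1}^2+\|w-\tilde w\|_Q^2\big).$$

A *scenario* is a sequence $\omega=(x_0,w_0,w_1,\dots)$. It determines the states $x_t(\omega)$, the outputs $y_t(\omega)$, and the data $Y_t(\omega)=(y_0,\dots,y_{t-1})$ available at time $t$. We omit the argument for the true scenario. The true scenario has a law $\mu$, which need not be Gaussian, white or stationary.

**Definition 1 (Scheme).** A scheme consists of measurable rules of the following form. At each time $t\ge1$, the plant side computes $\gamma_t\in\{0,1\}$ from $Y_t$. If $\gamma_t=1$, an *event* occurs and an arbitrary function of $Y_t$ is sent. The estimate $\hat x_t\in\mathbb R^n$ is a function of the times and contents of the messages sent up to time $t$. Both sides may use a shared random variable independent of $\omega$.

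The rules may depend on $\mu$, the horizon and the whole input sequence. A return channel adds nothing to this class, because the plant side could reproduce every remote computation.

Fix a horizon $T$ and an initial guess $\bar x_0\in\mathbb X$, and define

$$N=\mathbb E\sum_{t=1}^T\gamma_t,\qquad D=\mathbb E\sum_{t=0}^T\|x_t-\hat x_t\|_{P_1}^2,\qquad V=\mathbb E\|x_0-\bar x_0\|_{P_2}^2+\mathbb E\sum_{j=0}^{T-1}\|w_j\|_Q^2 .$$

For a price $c>0$ per event, let $J=D+cN$, and let $J^*$ be the infimum of $J$ over all schemes. Quantities belonging to a competing scheme $A$ carry the superscript $A$.

**Definition 2 (RGES).** A scheme is RGES if there are $C>0$ and $\beta\in[0,1)$ such that, for every scenario, every realization of the shared randomness and all $t\ge0$,

$$\|x_t-\hat x_t\|\le C\beta^t\|x_0-\bar x_0\|+C\sum_{j=0}^{t-1}\beta^{t-j-1}\|w_j\|.$$

## III. Estimation Scheme

The design parameters are a number $\theta>0$ and a law $\pi$ on scenarios, called the prior. For $s\ge0$, let $U_s$ be uniform on $[0,1]$ and let $Z_s$ be exponential with mean one. These variables are independent of each other and of $\omega$.

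Choose measurable maps $\Phi_s$ such that $\Phi_s(Y,U_s)$ has the conditional law $\pi(\cdot\mid Y_s=Y)$, and put

$$\omega^s=\Phi_s(Y_s,U_s).$$

Thus $\omega^s$ is a random explanation of the data, continued by random future disturbances. Under $\pi$, we have $Y_s(\omega^s)=Y_s$ almost surely.

Let $s_t$ be the last event time not exceeding $t$, or $0$ if there is none. The estimate is

$$\hat x_t=x_t(\omega^{s_t}).\tag{3}$$

With $s=s_{t-1}$, the ETM sets

$$\gamma_t=1\quad\Longleftrightarrow\quad\sum_{j=s}^{t-1}\|y_j-y_j(\omega^s)\|_R^2>\theta Z_s.\tag{4}$$

**Algorithm 1 (Residual-triggered estimation).**

1. Set $s=0$ and $t=1$. Draw $\omega^0$ and $Z_0$, which requires no data.
2. The ETM evaluates (4).
3. If $\gamma_t=0$, both sides compute $\hat x_t=f(\hat x_{t-1},u_{t-1},w_{t-1}(\omega^s))$.
4. If $\gamma_t=1$, the plant side sends $y_s,\dots,y_{t-1}$. The remote side draws $\omega^t$ and returns $\hat x_t=x_t(\omega^t)$ with a description of the future disturbances of $\omega^t$. Set $s=t$ and draw $Z_s$.
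5. Increase $t$ by one and return to step 2.

**Remark 1.** The plant side evaluates $f$ and $h$ once per step, and it neither filters nor optimizes. If $x_0,w_0,w_1,\dots$ are independent under $\pi$, the future disturbances can be generated from shared randomness, so only $\hat x_t$ is returned. The remote side draws one conditional sample per event. We assume that this draw is exact, much as MHE theory assumes global minimizers, and we make no claim about its running time.

## IV. Performance Analysis

### A. Charging events to a competitor

We analyze a slightly more general test. Let $\xi_t$ be any vector-valued measurable function of $Y_t$. Condition (4) corresponds to $\xi_t=R^{1/2}y_{t-1}$. Define

$$r_{s,t}=\|\xi_t(\omega)-\xi_t(\omega^s)\|^2,\qquad K_{s,t}=\exp\Big(-\frac1\theta\sum_{j=s+1}^tr_{s,j}\Big).$$

The test started at $s$ fires at the first time $\nu_s>s$ with $\sum_{j=s+1}^{\nu_s}r_{s,j}>\theta Z_s$, where $\nu_s=\infty$ is allowed. It is abandoned after a deterministic deadline $T_s\in[s,T]$. Put

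$$n_s=\min\{\nu_s,T_s\},\qquad I_s=\mathbf 1\{\nu_s\le T_s\}.$$

Let $\mathcal F_s$ be the $\sigma$-field generated by $Y_s$ and $(U_j,Z_j)_{j<s}$. Let $\mathcal S\subseteq\{0,\dots,T\}$ be the set of times at which a test is started. The event counts below use only the following property.

**(S)** The event $\{s\in\mathcal S\}$ belongs to $\mathcal F_s$, and $n_s\le s'$ whenever $s<s'$ both lie in $\mathcal S$.

In Algorithm 1 we have $T_s=T$, the set $\mathcal S$ consists of $0$ and the event times, and $N=\mathbb E\sum_{s\in\mathcal S}I_s$.

Given all variables except $Z_s$, the probability of $\{\nu_s>t\}$ is $K_{s,t}$. Since $ze^{-z}\le1-e^{-z}\le z$ for $z\ge0$,

$$K_{s,t}\,r_{s,t}\le\theta\,(K_{s,t-1}-K_{s,t})\le K_{s,t-1}\,r_{s,t}.\tag{5}$$

Summing the left inequality gives, for any law of $\omega$,

$$\mathbb E\sum_{s\in\mathcal S}\sum_{t=s+1}^{T_s}\mathbf 1\{t<\nu_s\}\,r_{s,t}\le\theta\,\mathbb E\sum_{s\in\mathcal S}I_s.\tag{6}$$

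The true and the sampled scenario are conditionally independent when a test starts, but conditioning on silence makes them dependent. The next lemma shows that this dependence works in our favor.

**Lemma 1.** Let $\omega,\omega'$ be independent and identically distributed. Let $\psi,\varphi$ be measurable maps into Euclidean spaces, let $\chi$ be a measurable indicator function, and put $K=\exp(-\|\psi(\omega)-\psi(\omega')\|^2)$. Then

$$\mathbb E\big[K\chi(\omega)\chi(\omega')\|\varphi(\omega)-\varphi(\omega')\|^2\big]\le2\,\mathbb E\big[K\chi(\omega)\chi(\omega')\|\varphi(\omega)\|^2\big].$$

*Proof.* By replacing $\chi$ with $\chi\,\mathbf 1\{\|\varphi\|\le k\}$ and letting $k\to\infty$, we may assume that $\chi\varphi$ is bounded. For an independent vector $v\sim\mathcal N(0,2I)$, we have $K=\mathbb E_v\,e^{\mathrm iv^\top(\psi(\omega)-\psi(\omega'))}$. Independence of $\omega$ and $\omega'$ yields

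$$\mathbb E\big[K\chi(\omega)\chi(\omega')\varphi(\omega)^\top\varphi(\omega')\big]=\mathbb E_v\Big\|\mathbb E_\omega\big[e^{\mathrm iv^\top\psi(\omega)}\chi(\omega)\varphi(\omega)\big]\Big\|^2\ge0 .$$

The claim follows by expanding the square and using symmetry. ∎

Now let $A$ be any scheme. We take it to be deterministic, because our bounds can be averaged over its randomness. Let $\zeta_t$ be any signal that its receiver can compute at time $t$. The cost of $A$ during the test started at $s$ is

$$C_s=\sum_{t=s+1}^{n_s}\Big(\gamma_t^A+\frac1\theta\|\xi_t-\zeta_t\|^2\Big).$$

By (S), different tests cover disjoint time intervals. Hence

$$\mathbb E\sum_{s\in\mathcal S}C_s\le N^A+\frac1\theta\,\mathbb E\sum_{t=1}^T\|\xi_t-\zeta_t\|^2.\tag{7}$$

**Proposition 1.** Let $\varepsilon\ge0$, with $1/0=\infty$. For each $s$ there is a variable $X_s\ge0$, determined by $U_s$, $Z_s$ and the data up to time $n_s$, such that

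$$X_s\le(1+\varepsilon)C_s,\qquad X_s\le1+1/\varepsilon,\tag{8}$$

and, when $\omega$ has law $\pi$,

$$\mathbb E[I_s\mid\mathcal F_s]\le2\,\mathbb E[X_s\mid\mathcal F_s].\tag{9}$$

*Proof.* All messages of $A$ up to time $s$ are functions of $Y_s$. Therefore, if $A$ has no event in $(s,t]$, then $\zeta_t$ equals a value $\zeta_{s,t}$ that depends only on $Y_s$.

For a scenario $\omega'$, put $\varphi_t(\omega')=\xi_t(\omega')-\zeta_{s,t}$. Let $\sigma(\omega')$ be the first time $t>s$ at which either $A$ has an event along $\omega'$ or $\sum_{j=s+1}^t\|\varphi_j(\omega')\|^2>\theta/\varepsilon$. Define

$$X_s=\mathbf 1\{\sigma(\omega)\le n_s\}+\frac1\theta\sum_{t=s+1}^{n_s}\mathbf 1\{t<\sigma(\omega)\}\,\|\varphi_t(\omega)\|^2 .$$

The second bound in (8) holds by construction. If $\sigma(\omega)>n_s$, or if $A$ has an event at $\sigma(\omega)$, then $X_s\le C_s$. Otherwise $C_s>1/\varepsilon$, and so $X_s\le1+1/\varepsilon\le(1+\varepsilon)C_s$.

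To prove (9), condition on $\mathcal F_s$. Then $\omega$ and $\omega^s$ are independent with the same law, and $\nu_s$ is symmetric in them. If $I_s=1$, then $\sigma(\omega)\le n_s$, or $\sigma(\omega^s)\le n_s$, or the test fires before both of these times. The first two cases have equal probability. With $\chi_t=\mathbf 1\{\sigma>t\}$, we obtain

$$\mathbb EI_s\le2\,\mathbb P(\sigma(\omega)\le n_s)+\sum_{t=s+1}^{T_s}\mathbb E\big[(K_{s,t-1}-K_{s,t})\chi_t(\omega)\chi_t(\omega^s)\big].$$

Note that $r_{s,t}=\|\varphi_t(\omega)-\varphi_t(\omega^s)\|^2$. Apply the right inequality in (5), and then Lemma 1 with $\psi=\theta^{-1/2}(\xi_{s+1},\dots,\xi_{t-1})$. The summand with index $t$ is at most

$$\frac2\theta\,\mathbb E\big[K_{s,t-1}\chi_t(\omega)\|\varphi_t(\omega)\|^2\big]=\frac2\theta\,\mathbb E\big[\mathbf 1\{t\le\nu_s\}\chi_t(\omega)\|\varphi_t(\omega)\|^2\big].$$

Summing over $t$ gives (9). ∎

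The batch upload is essential in this proof. Because $\omega^s$ reproduces all past data, the competitor holds the same information at time $s$ in both scenarios.

### B. Known disturbance law

**Theorem 1 (Comparison with every scheme).** Let Assumptions 1 and 2 hold, let $\pi=\mu$, and let $0<V<\infty$. For every $\theta>0$, every horizon $T$ and every scheme $A$, Algorithm 1 satisfies

$$N\le2N^A+\frac{2L}{\theta}(D^A+V),\qquad D\le\frac{\theta N+2V}{1-\eta}.\tag{10}$$

In particular, the following hold.

(i) If $N^A>0$, $D^A<\infty$ and $\varepsilon>0$, then $\theta=2L(D^A+V)/(\varepsilon N^A)$ gives

$$N\le(2+\varepsilon)N^A,\qquad D\le\frac{2+2L+4L/\varepsilon}{1-\eta}\,(D^A+V).$$

(ii) The choice $\theta=Lc$ gives

$$J\le2\Big(1+\frac{L+1}{1-\eta}\Big)(J^*+V).$$

*Proof.* Equip $\mathbb R^n\times\mathbb R^q$ with the norm $(\|x\|_{P_1}^2+\|w\|_Q^2)^{1/2}$. Kirszbraun's theorem [14] states that a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant. Thus $(x,w)\mapsto R^{1/2}h(x,u_t,w)$ has a $\sqrt L$-Lipschitz extension $g_t$. Choosing $\zeta_t=g_{t-1}(\hat x^A_{t-1},0)$, we get

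$$\mathbb E\sum_{t=1}^T\|\xi_t-\zeta_t\|^2\le L(D^A+V).\tag{11}$$

Apply Proposition 1 with $\varepsilon=0$, multiply (9) by $\mathbf 1\{s\in\mathcal S\}$, take expectations and sum over $s$. Together with (7), (8) and (11), this proves the bound on $N$.

For the error, fix $t\le T$ and write $s=s_t$. The scenarios $\omega$ and $\omega^s$ have the same outputs before time $s$, so (2) gives

$$\|x_t-\hat x_t\|_{P_1}^2\le\eta^t\|x_0-x_0(\omega^s)\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\|w_j-w_j(\omega^s)\|_Q^2+\sum_{j=s+1}^t\eta^{t-j}r_{s,j}.\tag{12}$$

For fixed $s\le t$, the event $\{s_t=s\}$ equals $\{s\in\mathcal S,\ \nu_s>t\}$. Hence Lemma 1, applied conditionally on $\mathcal F_s$, shows that every measurable $\varphi$ satisfies

$$\begin{aligned}\mathbb E\|\varphi(\omega)-\varphi(\omega^{s_t})\|^2&=\sum_{s=0}^t\mathbb E\big[\mathbf 1\{s\in\mathcal S\}K_{s,t}\|\varphi(\omega)-\varphi(\omega^s)\|^2\big]\\&\le2\sum_{s=0}^t\mathbb E\big[\mathbf 1\{s\in\mathcal S\}K_{s,t}\|\varphi(\omega)\|^2\big]=2\,\mathbb E\|\varphi(\omega)\|^2 .\end{aligned}$$

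Take $\varphi=P_2^{1/2}(x_0-\bar x_0)$ and $\varphi=Q^{1/2}w_j$. After taking expectations and summing over $t$, the first two terms in (12) contribute at most $2V/(1-\eta)$.

The last term involves only residuals $r_{s,j}$ with $s\in\mathcal S$ and $j<\nu_s$. Each receives total weight at most $1/(1-\eta)$, so by (6) they contribute at most $\theta N/(1-\eta)$. This proves (10). Statements (i) and (ii) follow by substituting $\theta$ and, for (ii), taking the infimum over $A$. ∎

**Remark 2.** The term $V$ has the same order as the error bound that the stability theory of [5] gives for MHE with an event at every step. Theorem 1 therefore compares schemes at accuracies down to the noise level. It does not assert a constant ratio for accuracies far below that level.

If the sensor can filter, both the term $V$ and the system constants disappear. Let $m_t=\mathbb E[x_t\mid Y_t]$, regarded as a function of the scenario. Let $D^0=\mathbb E\sum_{t=0}^T\|x_t-m_t\|_{P_1}^2$ be the error of the optimal filter with all data.

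**Theorem 2 (Sensor with a filter).** Let $\mathbb E\|x_t\|^2<\infty$ for all $t\le T$, and let $\pi=\mu$ and $\theta=c$. In Algorithm 1, use the test signal $\xi_t=P_1^{1/2}m_t$ and the estimate $\hat x_t=m_t(\omega^{s_t})$. Then, without Assumptions 1 and 2,

$$J-D^0\le4(J^*-D^0),\qquad\text{and hence}\qquad J\le4J^*.$$

*Proof.* The estimate of any scheme is a function of $Y_t$ and independent randomness. By orthogonality, its error is $D^0+\mathbb E\sum_t\|m_t-\hat x_t\|_{P_1}^2$.

For the proposed scheme, the summand vanishes at times in $\mathcal S$ and equals $r_{s_t,t}$ otherwise. Thus (6) gives $D-D^0\le cN$. Proposition 1 with $\varepsilon=0$ and $\zeta_t=P_1^{1/2}\hat x_t^A$, combined with (7), gives $cN\le2(cN^A+D^A-D^0)$. Therefore $J-D^0\le2cN\le4(J^A-D^0)$. ∎

The classical problem with measured state is the case $h=f$. There $m_t=x_t$ for $t\ge1$, and no filter is needed.

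### C. Unknown disturbance law

Fix $\bar r,\bar w>0$. Let $\Omega_b$ be the set of scenarios with $\|x_0-\bar x_0\|_{P_2}^2\le\bar r$ and $\|w_j\|_Q^2\le\bar w$ for all $j$, and put $\bar V=\bar r+T\bar w$. Performance is still evaluated under the true law $\mu$, which the competitor may know.

**Theorem 3 (Misspecified prior).** Let Assumptions 1 and 2 hold, and let $\mu$ and $\pi$ be concentrated on $\Omega_b$. Suppose that the relative entropy $\Delta_T$ of the law of $Y_T$ under $\mu$, with respect to its law under $\pi$, is finite. Then, for all $\theta,\varepsilon>0$ and every scheme $A$, Algorithm 1 satisfies

$$N\le2(1+\varepsilon)^3\Big(N^A+\frac L\theta(D^A+\bar V)+\frac{\Delta_T}{\varepsilon^2}\Big),\qquad D\le\frac{\theta N+4\bar V}{1-\eta}.\tag{13}$$

*Proof.* Take $\zeta_t$ as in Theorem 1 and $X_s$ from Proposition 1. Set

$$b=\frac{\varepsilon^2}{1+\varepsilon},\qquad\kappa=\frac{b}{2(1+\varepsilon)},\qquad a=\ln(1+\kappa).$$

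Since $\kappa\le\varepsilon$, we have $a\ge\kappa/(1+\kappa)\ge\varepsilon^2/(2(1+\varepsilon)^3)$.

By (8), $bX_s\in[0,\varepsilon]$. On this interval, $e^{-z}\le1/(1+z)\le1-z/(1+\varepsilon)$. It follows that

$$e^{aI_s-bX_s}\le e^{-bX_s}+\kappa I_s\le1+\kappa(I_s-2X_s).$$

By (9), $\mathbb E_\pi[e^{aI_s-bX_s}\mid\mathcal F_s]\le1$. Let $M_k=\prod_{s\in\mathcal S,\,s<k}e^{aI_s-bX_s}$, so that

$$M_{k+1}-M_k=\mathbf 1\{k\in\mathcal S\}M_k\,\big(e^{aI_k-bX_k}-1\big).$$

If $k\in\mathcal S$, all earlier tests have ended by time $k$. Hence $\mathbf 1\{k\in\mathcal S\}M_k$ is $\mathcal F_k$-measurable, and $\mathbb E_\pi M_{T+1}\le1$.

The bounded variable $\Xi=\ln M_{T+1}$ is a function of $Y_T$ and the variables $U_s,Z_s$. Under both laws, the latter are independent of $Y_T$ and have the same distribution. The variational inequality for relative entropy [15] therefore gives

$$\mathbb E_\mu\Xi\le\Delta_T+\ln\mathbb E_\pi e^{\Xi}\le\Delta_T .$$

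Using $bX_s\le\varepsilon^2C_s$, we conclude that

$$a\,\mathbb E_\mu\sum_{s\in\mathcal S}I_s\le\varepsilon^2\,\mathbb E_\mu\sum_{s\in\mathcal S}C_s+\Delta_T .$$

The bound on $N$ now follows from (7), (11) and $V\le\bar V$.

Since $\Delta_T<\infty$, the law of the data under $\mu$ is absolutely continuous with respect to its law under $\pi$. Thus, almost surely, every sample lies in $\Omega_b$ and reproduces the data, and (12) holds. The first two terms of (12) sum over $t$ to at most $4\bar V/(1-\eta)$. The last term is bounded by (6) as before. ∎

For long-run statements, write $\mathsf n=\limsup_{T\to\infty}N/T$ and $\mathsf d=\limsup_{T\to\infty}D/T$. Fix reference probability measures $\lambda_0$ and $\lambda$ on the sets of initial states and disturbance values allowed in $\Omega_b$, for instance uniform ones. Call $\mu$ *regular* if

- $x_0$ is independent of the disturbances and $\mathrm{KL}(\mathrm{law}(x_0)\|\lambda_0)<\infty$, and
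- the disturbances are stationary with $H:=\sup_kk^{-1}\mathrm{KL}(\mu_k\|\lambda^k)<\infty$, where $\mu_k$ is the law of $(w_0,\dots,w_{k-1})$.

The second condition holds for every i.i.d. process with a bounded density with respect to $\lambda$, and for every stationary Markov process with a bounded transition density.

**Corollary 1 (One prior for all regular laws).** Let Assumptions 1 and 2 hold. There is a prior $\pi$, depending only on $\lambda_0$ and $\lambda$, such that for every regular $\mu$, every $\theta>0$ and every scheme $A$, Algorithm 1 satisfies

$$\mathsf n\le2\mathsf n^A+\frac{2L}\theta(\mathsf d^A+\bar w),\qquad\mathsf d\le\frac{\theta\mathsf n+4\bar w}{1-\eta}.\tag{14}$$

*Proof.* For each $k$, choose increasing finite partitions that generate the Borel sets of $\mathbb W^k$. Consider the densities $p$ with respect to $\lambda^k$ that are proportional to a positive rational-valued function constant on the cells of one of these partitions. Relative entropy is the limit of its values on such partitions [15]. Hence

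$$\sup_p\mathbb E_\mu\ln p(w_0,\dots,w_{k-1})=\mathrm{KL}(\mu_k\|\lambda^k).$$

Enumerate the pairs $(k,p)$ by $i=1,2,\dots$. Let $\Pi_i$ be the law under which consecutive blocks of $k$ disturbances are independent with density $p$. Set $\pi=\lambda_0\otimes\sum_i2^{-i}\Pi_i$.

Given a regular $\mu$ and $\delta>0$, choose a pair $(k,p)$, with index $i$, such that $k^{-1}\mathbb E_\mu\ln p\ge H-\delta$. Let $T'=k\lceil T/k\rceil$. The data $Y_T$ are a function of $(x_0,w_0,\dots,w_{T'-1})$, and $\pi\ge2^{-i}\lambda_0\otimes\Pi_i$. Data processing and stationarity give

$$\begin{aligned}\Delta_T&\le\mathrm{KL}(\mathrm{law}(x_0)\|\lambda_0)+i\ln2+\mathrm{KL}(\mu_{T'}\|\lambda^{T'})-\frac{T'}k\,\mathbb E_\mu\ln p\\&\le\mathrm{KL}(\mathrm{law}(x_0)\|\lambda_0)+i\ln2+\delta T'.\end{aligned}$$

Thus $\Delta_T/T\to0$. Divide (13) by $T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

With $\theta=Lc$, the tuning needs no statistical information either. The corollary gives no convergence rate that is uniform in $\mu$.

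## V. Stability Analysis

Algorithm 1 need not be RGES, because its simulated disturbances can persist when the true ones vanish. We correct this by allowing sampled predictions only after the data have shown that disturbances or initial errors are present.

Fix $\rho\in(\eta,1)$ and an integer $\tau\ge1$ with $4\lambda_{\max}(P_2,P_1)\eta^\tau\le\rho^\tau$. All sufficiently large $\tau$ qualify. At the times $k=\tau,2\tau,\dots$, the MHE problem of [5] minimizes

$$2\eta^\tau\|\tilde x_{k-\tau}-\bar x_{k-\tau}\|_{P_2}^2+\sum_{j=k-\tau}^{k-1}\eta^{k-j-1}\big(2\|\tilde w_j\|_Q^2+\|\tilde y_j-y_j\|_R^2\big)\tag{15}$$

over trajectories of (1). The terminal state of the minimizer is denoted by $\bar x_k$. We assume that a minimizer exists and is selected measurably.

**Algorithm 2 (Safeguarded scheme).** In each period $\{k,\dots,k+\tau-1\}$, where $k=0,\tau,2\tau,\dots$, proceed as follows. Every event uploads all missing measurements.

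1. If $k>0$, force an event and compute $\bar x_k$ from (15). Within the period, let $\bar x_{t+1}=f(\bar x_t,u_t,0)$.
2. Use $\hat x_t=\bar x_t$ until the first $t\in(k,k+\tau)$ with $\|y_{t-1}-h(\bar x_{t-1},u_{t-1},0)\|_R^2>\bar w$.
3. At that time, trigger an event, draw $\omega^t$, and follow (3) and (4) until the period ends.
4. If a sample lies outside $\Omega_b$ or fails to reproduce the data, use $\bar x_t$ for the rest of the period, with no further events.

Put $\Lambda=1+L+\lambda_{\max}(P_2,P_1)$ and $\bar B=\bar r+\bar w/(1-\rho)$.

**Theorem 4 (RGES of the safeguarded scheme).** Under Assumptions 1 and 2, Algorithm 2 is RGES with $\beta=\sqrt\rho$. The stability bound holds for all scenarios, including those outside $\Omega_b$.

Under the hypotheses of Theorem 3, Algorithm 2 also satisfies (13) after adding

$$1+\frac{2T}\tau\quad\text{to the bound on }N,\qquad\frac{4\Lambda\bar B}{1-\eta}\Big(1+\frac T\tau\Big)\quad\text{to the bound on }D.$$

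In the setting of Corollary 1, it therefore satisfies (14) up to additive terms of order $1/\tau$.

*Proof.* For any scenario, define

$$B_t=\rho^t\|x_0-\bar x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2 .$$

Then $B_{t+1}=\rho B_t+\|w_t\|_Q^2$, and $B_t\le\bar B$ on $\Omega_b$.

We first bound the MHE error, following [5]. Apply (2) to the minimizer of (15) and the true trajectory. Split the differences using $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$, and bound the optimal cost by the cost of the true trajectory. This gives

$$\|x_k-\bar x_k\|_{P_1}^2\le4\eta^\tau\|x_{k-\tau}-\bar x_{k-\tau}\|_{P_2}^2+4\sum_{j=k-\tau}^{k-1}\eta^{k-j-1}\|w_j\|_Q^2 .$$

Inequality (2) at $t=0$ gives $\|x_0-\bar x_0\|_{P_1}^2\le B_0$. By the choice of $\tau$ and induction,

$$\|x_k-\bar x_k\|_{P_1}^2\le4B_k,\qquad k=0,\tau,2\tau,\dots\tag{16}$$

Next, let $t$ and $t+1$ lie in the same period. By Assumption 2 and (2) over one step, both $\|x_{t+1}-\bar x_{t+1}\|_{P_1}^2$ and $\|y_t-h(\bar x_t,u_t,0)\|_R^2$ are at most

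$$\Lambda\big(\|x_t-\bar x_t\|_{P_1}^2+\|w_t\|_Q^2\big).$$

If $\|x_t-\bar x_t\|_{P_1}^2\le gB_t$ with $g\ge1$, this expression is at most $(\Lambda g/\rho)B_{t+1}$. Starting from (16) and setting $G=4(\Lambda/\rho)^\tau$, we obtain

$$\|x_t-\bar x_t\|_{P_1}^2\le GB_t\qquad(k\le t<k+\tau),\tag{17}$$

$$\|y_{t-1}-h(\bar x_{t-1},u_{t-1},0)\|_R^2\le GB_t\qquad(k<t<k+\tau).\tag{18}$$

Inequality (17) bounds the error whenever $\hat x_t=\bar x_t$. At all other times, $\hat x_t=x_t(\omega^s)$ for some $\omega^s\in\Omega_b$ with $Y_k(\omega^s)=Y_k$. Since $\bar x_t$ depends only on $Y_k$, inequality (17) also applies to the scenario $\omega^s$. Hence

$$\|x_t-\hat x_t\|_{P_1}^2\le2G(B_t+\bar B).$$

In this case the test in step 2 fired at some $t'\in(k,t]$. By (18), $\bar w<GB_{t'}\le G\rho^{-\tau}B_t$. In all cases, therefore,

$$\|x_t-\hat x_t\|_{P_1}^2\le2G\Big(1+\frac{G\bar B}{\rho^{\tau}\bar w}\Big)B_t .$$

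Taking square roots and using equivalence of norms proves RGES.

We turn to performance. Under the hypotheses of Theorem 3, step 4 almost surely does not occur up to time $T$, under either $\mu$ or $\pi$. The tests of step 3 satisfy (S) with deadlines $T_s=\min\{T,k+\tau-1\}$. The proof of Theorem 3 thus bounds the expected number of events they cause. The forced events and the events that start step 3 number at most $1+2T/\tau$.

When a sample is in use, (12) bounds the error. During step 2, all earlier residuals of the period are at most $\bar w$. Applying (2) from time $k$ and using (16), we find

$$\|x_t-\bar x_t\|_{P_1}^2\le4\Lambda\bar B\,\eta^{t-k}+2\bar w\sum_{j=k}^{t-1}\eta^{t-j-1}.$$

The second term does not exceed the amount $4\bar w\sum_{j=0}^{t-1}\eta^{t-j-1}$ allotted to time $t$ in the proof of Theorem 3. The first term sums to at most $4\Lambda\bar B/(1-\eta)$ per period, and at most $1+T/\tau$ periods meet $\{0,\dots,T\}$. ∎

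**Remark 3.** The RGES gain obtained here grows exponentially with $\tau$, whereas the mean-square bounds improve with $\tau$. Algorithm 2 solves one MHE problem per period, and each upload contains at most $\tau$ measurements.

## VI. Examples

**Prediction with zero disturbances is not competitive.** Consider

$$x_{1,t+1}=w_t,\qquad x_{2,t+1}=x_{2,t}+|x_{1,t}|,\qquad y_t=x_t,$$

with $x_0=\bar x_0=0$ and independent $w_t$ uniform on $[-2,-1]\cup[1,2]$. The noise is additive, bounded and symmetric. Assumptions 1 and 2 hold with $P_1=P_2=I$, $Q=1$, $R=2I$, $\eta=0$ and $L=2$.

For $t\ge1$, the increments of $x_2$ are independent and uniform on $[1,2]$. A scheme that transmits every $\ell$ steps and extrapolates $x_2$ with slope $3/2$ has long-run cost $O(\ell+c/\ell)$ per step. By Theorem 1(ii), Algorithm 1 therefore costs $O(c^{1/2})$ per step as $c\to\infty$.

Now take any scheme with $\hat x_t=f(\hat x_{t-1},u_{t-1},0)$ whenever $\gamma_t=0$. Its trigger and its estimates at events may be arbitrary. Consider $\ell$ consecutive times that begin with an event and contain no other. During the last $\ell-1$ of them, $\hat x_2$ is constant while $x_2$ grows by at least one per step. The accumulated squared error is thus at least $\ell(\ell-1)(\ell-2)/12$. The long-run cost per step is at least

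$$\min_{\ell\ge1}\Big(\frac c\ell+\frac{(\ell-1)(\ell-2)}{12}\Big),$$

which has order $c^{2/3}$. The ratio of this cost to $(J^*+V)/T$ is unbounded as $c\to\infty$.

**The factor two in Theorem 1 is tight for Algorithm 1.** Let $x_{t+1}=x_t+w_t$, $y_t=x_t$ and $x_0=\bar x_0=0$. Let $w_0=1$ with probability $p$, and let the disturbances be zero otherwise. A scheme that transmits only on seeing $y_1=1$ has $N^A=p$, and $D^A+V$ is bounded in $T$. The first sample of Algorithm 1 is wrong with probability $2p(1-p)$. For every $\theta$, we therefore have $N\to2p(1-p)$ as $T\to\infty$. Letting $\theta\to\infty$ and then $p\to0$ shows that the coefficient of $N^A$ in (10) cannot be lowered.

**The factor four is tight for the scheme of Theorem 2.** Let $T=1$, $P_1=1$, $x_0=0$ and $x_1=y_0=w_0=\pm\delta$ with equal probabilities. Staying silent gives $J^*\le\delta^2$. The sample has the wrong sign with probability $1/2$, so

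$$J=\tfrac12\Big(c\big(1-e^{-4\delta^2/c}\big)+4\delta^2e^{-4\delta^2/c}\Big)=4\delta^2+o(\delta^2)\qquad\text{as }\delta\to0 .$$

## VII. Conclusion

For exponentially i-IOSS systems with a Lipschitz output map, a sensor that runs one model copy and one residual test can be tuned to need at most $2+\varepsilon$ times the expected events of any causal scheme. Its mean-square error is then within a system-dependent factor of that scheme's error plus the noise energy. This rests on predicting with a conditional sample; prediction with zero disturbances cannot give the same guarantee. For bounded regular disturbance laws, a long-run version holds without statistical knowledge and can be combined with RGES. Whether comparable bounds hold with approximate samplers, with one measurement per event, or with inputs that depend on the estimates remains open.
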